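\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\Pf}{P_{\mathrm{free}}}
\newcommand{\Jf}{J_{\mathrm{free}}}

\begin{document}

\title{The burden of time-optimal vaccination in state-dependent SIR models:
sharp worst case power laws for small initial prevalence}
\author{Claude}
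\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a susceptible, infected, and recovered (SIR) model, the fastest way to
reach an eradication threshold may be to delay vaccination.  Park, Jang and
Kim computed examples in which the delay multiplies peak prevalence by up to
$19.3$.  We determine how large this factor can be.  Fix positive $C^1$ rates
$\beta(S,I)$ and $\gamma(S,I)$ with $\partial_S(\beta S-\gamma)>0$ on the
closed simplex, and a supercritical initial susceptible fraction.  Consider
the ratio of the peak under a time-optimal policy to the peak under immediate
full vaccination.  As the initial prevalence $I_0$ tends to zero, the supremum
of this ratio over all vaccination capacities and thresholds has exact order
$I_0^{-\theta}$, with an explicit exponent $\theta\in(0,1)$.  For cumulative
incidence the exact order is $I_0^{-\theta}/\sqrt{\log(1/I_0)}$.  The same
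laws hold, with a second explicit exponent, when the threshold is a fixed
fraction of $I_0$.  For constant rates and arbitrary data, we prove that the
peak $P$ of any policy at least as fast as immediate vaccination satisfies
$P/I_0\le(P^1/I_0)^4$, where $P^1$ is the peak under immediate vaccination.
Hence $P/P^1\le I_0^{-3/4}$, and the exponents $4$ and $3/4$ are optimal over
constant rates.  For rates that depend on state, $\theta$ can be arbitrarily
close to the trivial upper limit $1$.
\end{abstract}

\noindent\textbf{Keywords:} time-optimal vaccination, state-dependent SIR
model, peak prevalence, cumulative incidence, sharp bounds

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49N90, 34E15, 92D30

\section{Introduction}\label{sec:intro}

Vaccination in the SIR model of \citet{KM1927} can be optimized for the size
of an outbreak or for its duration.  Objectives of the first kind were studied
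by \citet{MW1974} and \citet{Behncke2000}, among others, and they favor early
vaccination.  The usual objective of the second kind is the \emph{eradication
time}, the first time at which prevalence falls to a given threshold.
Infection itself removes susceptible individuals, so this objective can reward
a policy that lets the outbreak grow.  We ask how many additional infections
such a policy can cause.

For constant rates, \citet{Bolzoni2017} prove that a time-optimal policy
waits, possibly for zero time, and then vaccinates at full capacity.  They
show that there is no wait if the capacity exceeds the recovery rate.  They
also identify the conflict between duration and burden, and observe
numerically that the optimal waiting time drops abruptly to zero as the
capacity increases.  \citet{Bolzoni2019} study both objectives under limited
resources, and \citet{Hynd2021} characterize the waiting time by dynamic
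programming.

\citet{PJK2026} extend the single switch theorem to rates $\beta(S,I)$ and
$\gamma(S,I)$ satisfying $G:=\partial_S(\beta S-\gamma)>0$ and
$\beta+I\partial_I\beta>0$.  They then measure the cost of waiting in three
nonlinear examples.  Relative to immediate full vaccination, peak prevalence
grows by factors from $12.5$ to $19.3$ and cumulative incidence by factors
from $4.5$ to $4.8$.  About $95\%$ of the population is infected under the
time-optimal policy.  These computations leave open whether the factors are
bounded, whether they are due to the chosen nonlinearities, and whether a
policy with a moderate burden could recover part of the time saved.  We
address these three questions for small initial prevalence.  We know of no
earlier result that determines the order of either factor, even for constant
rates.

Two ideas from the analysis of epidemics without optimization are used below.
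The duration of a large outbreak splits into a growth phase and a decay phase
of logarithmic length.  This goes back to \citet{Barbour1975}, and
\citet{Lashari2021} use it to discuss how vaccination before an outbreak can
prolong it.  Also, when the susceptible fraction varies slowly, a small
prevalence is governed by the integral of the growth rate along the disease
free axis.  This is the entry--exit integral, applied to epidemic models by
\citet{Jardon2021}.  Our problem requires estimates that are uniform over all
measurable controls and accurate to a bounded amount of time.  We prove them
directly.

\medskip
\noindent\textbf{Contributions.}
The rates are positive and $C^1$ with $G>0$ on the closed simplex, and the
initial susceptible fraction $S_0$ is supercritical.

\begin{itemize}[leftmargin=16pt]
\item For every such model, the supremum of the peak ratio over vaccination
capacities and thresholds has exact order $I_0^{-\theta_\infty}$ as $I_0\to0$.
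The supremum of the incidence ratio has exact order
$I_0^{-\theta_\infty}/\sqrt{\log(1/I_0)}$.  If the threshold is a fixed
fraction of $I_0$, the exponent is replaced by $\theta_0$.  Both exponents are
explicit and lie in $(0,1)$ (Theorem~\ref{thm:power}).

\item For small $I_0$, we locate the capacity at which delay ceases to be
optimal.  Just below it, a time-optimal policy has asymptotically the same
burden as no vaccination, although immediate vaccination keeps prevalence
below a positive power of $I_0$.  In this range, every other policy that is at
least as fast as immediate vaccination has a peak bounded away from zero
(Proposition~\ref{prop:gap} and Theorem~\ref{thm:transition}).

\item For constant rates we prove an inequality valid for all data, with the
optimal exponent for each reproduction ratio.  It bounds the peak ratio by
$I_0^{-3/4}$, and $3/4$ is optimal over constant rates
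(Theorem~\ref{thm:constant}).  In each of the three nonlinear families of
\citet{PJK2026}, the exponent $\theta_\infty$ can be arbitrarily close to $1$
(Theorem~\ref{thm:examples}).
\end{itemize}

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:problem} states the problem and defines the exponents.
Section~\ref{sec:estimates} collects estimates valid for arbitrary controls.
Section~\ref{sec:transition} analyzes the transition from delayed to immediate
vaccination.  Section~\ref{sec:sharp} proves the power laws and treats
constant rates and the nonlinear examples.

\section{Problem formulation}\label{sec:problem}

\subsection{Controlled dynamics and burden measures}

Let $\cA$ be the set of measurable functions $u:[0,\infty)\to[0,1]$, and let
$\nu>0$ be the vaccination capacity.  The susceptible and infected fractions
satisfy
\begin{equation}\label{eq:SIR}
\begin{cases}
\dot S=-\beta(S,I)\,SI-\nu u(t)\,S,\\
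\dot I=\rho(S,I)\,I,
\end{cases}
\qquad
\rho(S,I):=\beta(S,I)\,S-\gamma(S,I),
\end{equation}
with initial state $(S_0,I_0)$ in
$\Omega:=\{S>0,\ I>0,\ S+I\le1\}$.  This set is forward invariant.
\citet{PJK2026} take $\nu=1$.  Their form is recovered by rescaling time,
which divides both rates by $\nu$ and preserves their hypotheses.

\begin{assumption}\label{ass:main}
\begin{enumerate}[label=(H\arabic*)]
\item The rates are $C^1$ near $\overline\Omega$ and positive on
$\overline\Omega$;
\item $G:=\partial_S\rho>0$ on $\overline\Omega$;
\item $0<S_0<1$ and $\rho(S_0,0)>0$.
\end{enumerate}
\end{assumption}

\begin{rem}
Condition (H2) is the structural condition of \citet{PJK2026}, imposed on the
coordinate axes as well.  It holds for the six parameter sets in their
Table~1.  We do not need their condition $\beta+I\partial_I\beta>0$, although
all our examples satisfy it.
\end{rem}

Assumption~\ref{ass:main} is in force unless stated otherwise.  For a
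threshold $\varepsilon\in(0,I_0)$ and a control $u$ with trajectory
$(S^u,I^u)$, define the eradication time, peak prevalence, and cumulative
incidence by
\[
T^u:=\inf\{t\ge0:I^u(t)\le\varepsilon\},\qquad
P^u:=\max_{[0,T^u]}I^u,\qquad
J^u:=\int_0^{T^u}\beta\,S^uI^u\,\de t .
\]
Superscripts $0$ and $1$ refer to $u\equiv0$ and $u\equiv1$.  Note that
$P^u\le1$, $J^u\le1$, and $P^u\le I_0+J^u$.  A control is \emph{optimal} if it
minimizes $T^u$.  Every $T^u$ is finite (see the proof of
Lemma~\ref{lem:peak}), and the velocity sets are compact and convex, so an
optimal control exists by the theorem of \citet{Filippov1962}.

\begin{defn}
A control $u$ is a \emph{competitor} if $T^u\le T^1$ and $u$ differs from $1$
on a subset of $[0,T^u]$ of positive measure.
\end{defn}

For fixed $\beta$, $\gamma$ and $S_0$, we study
\begin{equation}\label{eq:Pi}
\Pi_P(I_0,\varepsilon):=\sup_{\nu>0}\ \sup_{u\text{ optimal}}\frac{P^u}{P^1},
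\qquad
\Pi_J(I_0,\varepsilon):=\sup_{\nu>0}\ \sup_{u\text{ optimal}}\frac{J^u}{J^1}.
\end{equation}

\subsection{The outbreak without vaccination}

Write $r(S):=\rho(S,0)$, $r_0:=r(S_0)>0$ and $g:=\gamma(0,0)=-r(0)$.  Since
$r'>0$, the function $r$ has a unique zero $S_c\in(0,S_0)$.  Trajectories with
$u\equiv0$ follow graphs of solutions of
\begin{equation}\label{eq:orbit}
\frac{\de I}{\de S}=F(S,I):=-\frac{\rho}{\beta S}=-1+\frac{\gamma}{\beta S}.
\end{equation}
This equation is regular at $I=0$.  Let $Y$ be its solution with $Y(S_0)=0$.

\begin{lem}\label{lem:free}
There is $S_\infty\in(0,S_c)$ such that $Y>0$ on $(S_\infty,S_0)$,
$Y(S_\infty)=0$ and $Y'(S_\infty)>0$.
\end{lem}

\begin{proof}
By (H3), $Y'(S_0)<0$.  While the graph lies in $\overline\Omega$, we have
$(S+Y)'\ge c/S$ for some $c>0$.  Followed to the left, the graph therefore
stays in $\overline\Omega$ until it returns to $I=0$ at some $S_\infty>0$.
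At a zero of $S\mapsto\rho(S,Y(S))$ we have $Y'=0$, so this function has
derivative $G>0$ there.  Hence it has at most one zero on $[S_\infty,S_0]$.
It vanishes at the interior maximum of $Y$ and is negative to the left of that
point.  Thus $r(S_\infty)<0$, which gives $S_\infty<S_c$ and
$Y'(S_\infty)>0$.
\end{proof}

We set $\Pf:=\max_{[S_\infty,S_0]}Y$ and $\Jf:=S_0-S_\infty$.  These are the
peak and final size of an unvaccinated outbreak with vanishing initial
prevalence.

\subsection{The critical curve and the exponents}

Define
\[
K(S):=\int_{S_c}^S\frac{r(s)}{s}\,\de s\ge0,\qquad
K_0:=K(S_0),\qquad K_\infty:=K(S_\infty).
\]
On $[0,\infty)$, the derivative of $x\mapsto K(S_ce^{-x})$ is
$-r(S_ce^{-x})$, which increases from $0$ to $g$.  Let $\Lambda$ be the
inverse of this map.  It is increasing and concave, $\Lambda(0)=0$, and
$\Lambda'$ decreases to $1/g$.  Also $\Lambda(K_\infty)=\log(S_c/S_\infty)$.

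We describe the data by
\begin{equation}\label{eq:scaled}
\ell:=\log\frac1{I_0},\qquad a:=\nu\ell,\qquad
d:=\nu\log\frac{I_0}{\varepsilon},
\end{equation}
and introduce
\[
\cT_1(d):=\log\frac{S_0}{S_c}+\Lambda(K_0+d),\qquad
\cT_0(a,d):=\frac a{r_0}+\Lambda(K_\infty+a+d)-\Lambda(K_\infty).
\]
In Section~\ref{sec:transition} these functions approximate $\nu T^u$ for
immediate vaccination and for vaccination starting at the peak, respectively.
Put $\Delta(a,d):=\cT_0(a,d)-\cT_1(d)$.

\begin{lem}\label{lem:critical}
For each $d\ge0$, the function $\Delta(\cdot,d)$ has a unique zero $a_*(d)$,
and $a_*(d)>K_0$.  The function $a_*$ is nondecreasing and Lipschitz, with
limit
\begin{equation}\label{eq:ainf}
a_*(\infty)=\frac{r_0}{r_0+g}\int_{S_\infty}^{S_0}\frac{r(S)+g}{S}\,\de S .
\end{equation}
\end{lem}

\begin{proof}
For $a,d\ge0$,
\begin{equation}\label{eq:slope}
1/r_0\le\partial_a\Delta\le1/r_0+\Lambda'(K_\infty).
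\end{equation}
Subadditivity of $\Lambda$ gives
$\Delta(K_0,d)\le K_0/r_0-\log(S_0/S_c)$, which is negative because $r<r_0$ on
$(S_c,S_0)$.  This proves the first assertion.  For $a\ge K_0$,
\[
\partial_d\Delta=\Lambda'(K_\infty+a+d)-\Lambda'(K_0+d)\in[-\Lambda'(K_0),0],
\]
so $0\le a_*'\le r_0\Lambda'(K_0)$.  Finally,
\[
\lim_{d\to\infty}\Delta(a,d)
=\frac a{r_0}+\frac{a+K_\infty-K_0}{g}-\log\frac{S_0}{S_\infty}.
\]
The right side vanishes at the value \eqref{eq:ainf}, and \eqref{eq:slope}
gives convergence of the zeros.
\end{proof}

The exponents in our results are
\begin{equation}\label{eq:theta}
\theta_0:=1-\frac{K_0}{a_*(0)},\qquad
\theta_\infty:=1-\frac{K_0}{a_*(\infty)},\qquad
0<\theta_0\le\theta_\infty<1 .
\end{equation}
The dependence of the rates on prevalence affects them only through
$S_\infty$.

\paragraph{Constants.}
Fix any $\ua\in(K_0,a_*(0))$.  The positive constants $c$ and $C$, the
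constants implicit in $O(\cdot)$ and $\asymp$, and the meaning of ``small
$I_0$'' depend only on $\beta$, $\gamma$, $S_0$ and $\ua$.  In particular, they
are uniform in $\nu$, $\varepsilon$ and $u$.  Here $X\asymp X'$ means
$cX'\le X\le CX'$.

\section{Estimates along controlled trajectories}\label{sec:estimates}

In this section $\rho(S_0,I_0)>0$, which holds for small $I_0$.  Trajectories
are continued for all $t\ge0$.

\subsection{The peak and the cumulative prevalence}

\begin{lem}\label{lem:peak}
Let $u\in\cA$.  Then $I(t)\to0$, and $\rho$ vanishes along the trajectory at a
unique time $t_p$.  We have $t_p<T^u$ and $I(t_p)=P^u$.  With $S_p:=S(t_p)$,
the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item $\rho$ has the sign of $S-S_p$, and $|\rho|\asymp|S-S_p|$.
\item $\int_0^\infty I\,\de t\le C\sqrt{P^u}$.
\item $I(t_p+t)\le\exp(-cP^u(t-1))$ for $t\ge0$.
\end{enumerate}
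\end{lem}

\begin{proof}
From $\dot S+\dot I\le-\gamma I$ we obtain $\int_0^\infty I\,\de t\le C$.
Since $I$ is Lipschitz, $I(t)\to0$.  Hence $T^u<\infty$, and $\rho$ vanishes
at some time $t_p>0$.  Along the trajectory,
$\dot\rho=(I\partial_I\rho)\rho+G\dot S$ almost everywhere, so
\[
\rho(t)=\int_{t_p}^t\exp\Bigl(\int_s^tI\,\partial_I\rho\Bigr)\,G\,\dot S\,\de s .
\]
The weight multiplying $\dot S<0$ lies between two positive constants.  This
proves (i) and the assertions about $t_p$.

Write $P=P^u$.  Since $\beta SI\le-\dot S$, the incidence accumulated while
$|S-S_p|\le\sqrt P$ is at most $2\sqrt P$.  At all other times (i) gives
$\beta SI\le C|\dot I|/\sqrt P$, and $\int_0^\infty|\dot I|\,\de t\le2P$.
Therefore
$\int_0^\infty\gamma I\,\de t=I_0+\int_0^\infty\beta SI\,\de t\le C\sqrt P$,
which is (ii).

On $[t_p,t_p+1]$ we have $I\ge cP$, so $\log S$ decreases by at least $cP$.
Also $S_p=\gamma/\beta\ge c$.  Hence $S_p-S(t)\ge cP$ for $t\ge t_p+1$, and
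(iii) follows from (i).
\end{proof}

Since $|\rho(S,I)-r(S)|\le CI$, part (ii) implies that every trajectory
satisfies
\begin{equation}\label{eq:log}
\log\frac{I(t_2)}{I(t_1)}=\int_{t_1}^{t_2}r(S(t))\,\de t+O(1),
\qquad 0\le t_1\le t_2 .
\end{equation}

\subsection{Comparison in the phase plane}

Given $u\in\cA$, let $\hat u$ and $\check u$ be the controls that agree with
$u$ up to its peak time and afterwards equal $1$ and $0$, respectively.  All
three have the same peak.  For optimal controls and constant rates, the
conclusion that vaccination is maximal after the peak is due to
\citet[Theorem~4]{Bolzoni2017}.  We need a comparison for all controls.

\begin{lem}\label{lem:compare}
For every $u\in\cA$ the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item $P^u\ge P^1$ and $S^{\hat u}(T^{\hat u})\le S^1(T^1)$.  In particular,
$P^1$ is nonincreasing in $\nu$.
\item $T^{\hat u}\le T^u$, with equality only if $u=\hat u$ a.e.\ on
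$[0,T^u]$.  If $u$ is a competitor, so is $\hat u$.
\end{enumerate}
\end{lem}

\begin{proof}
On bounded time intervals $\dot S$ is bounded above by a negative constant, so
each trajectory is a locally Lipschitz graph over $S$, with
\begin{equation}\label{eq:graph}
\frac{\de I}{\de S}=-\frac{\rho I}{S(\beta I+\nu u)} .
\end{equation}
Let $F_1(S,I)$ be the right side for $u=1$.  It is locally Lipschitz.  The
slope \eqref{eq:graph} is at most $F_1$ before the peak and at least $F_1$
after it.

The graph of $\hat u$ thus has slope at most $F_1$ everywhere.  Scalar
comparison, in the direction of decreasing $S$, shows that it lies on or above
the graph of $u\equiv1$.  This gives both inequalities in (i).  Full
vaccination at a capacity $\nu'<\nu$ is the control $u\equiv\nu'/\nu$ at
capacity $\nu$, which gives the monotonicity.

After the peak, the same comparison puts the graph of $u$ on or below that of
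$\hat u$.  Both graphs increase with $S$ there.  At each level
$I\in[\varepsilon,P^u)$ we therefore have $S^{\hat u}\le S^u$, and (H2) gives
$\rho(S^{\hat u},I)\le\rho(S^u,I)<0$.  The time from the peak to eradication
is $\int_\varepsilon^{P^u}\de I/(I|\rho|)$, so $T^{\hat u}\le T^u$.  Equality
forces the graphs to coincide at these levels, and then $u=1$ a.e.\ on
$[t_p,T^u]$ by \eqref{eq:graph}.  Finally, let $T^u\le T^1$.  If $\hat u=1$
a.e., then equality holds, and $u$ is not a competitor.
\end{proof}

We measure vaccination before the peak by
\[
D^u:=\int_0^{t_p}\nu uS^u\,\de t,\qquad
\Sigma^u:=\lim_{t\to\infty}S^{\check u}(t).
\]

\begin{lem}\label{lem:doses}
For small $I_0$ we have $\Sigma^0=S_\infty+O(I_0)$ and $P^0=\Pf+O(I_0)$.
Moreover, every $u\in\cA$ satisfies $\Sigma^u\ge\Sigma^0$ and
\[
(D^u)^2+|P^u-P^0|\le C(\Sigma^u-\Sigma^0).
\]
\end{lem}

\begin{proof}
Let $Y_0$ solve \eqref{eq:orbit} with $Y_0(S_0)=I_0$.  Then
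$0<Y_0-Y\le CI_0$ on a fixed interval extending slightly to the left of
$S_\infty$.  Together with $Y'(S_\infty)>0$, this proves the first assertion.

Let $Z$ be the graph of $\check u$, so that $Z(\Sigma^u)=0$.  By
\eqref{eq:graph},
\[
Z'=(1-\chi)F(S,Z),\qquad
\chi:=\frac{\nu\check u}{\beta I+\nu\check u}\in[0,1].
\]
Here $\chi=0$ for $S<S_p$ and $D^u=\int_{S_p}^{S_0}\chi\,\de S$.  On the
common domain of $Y_0$ and $Z$ we have $S\ge S_\infty/2$, so
$(Y_0-Z)'=q\,(Y_0-Z)+\chi F(S,Z)$ with $|q|\le C$.  By
Lemma~\ref{lem:peak}(i), $-F(S,Z)\asymp S-S_p$ for $S\ge S_p$.  Variation of
constants gives
\[
Y_0(S)-Z(S)\asymp\int_S^{S_0}\chi(s)(s-S_p)\,\de s .
\]
Hence $Z\le Y_0$, $\Sigma^u\ge\Sigma^0$ and $P^u\le P^0$.  With
$Q:=\int_{S_p}^{S_0}\chi(s)(s-S_p)\,\de s$, we also obtain $Y_0-Z\le CQ$ and
$Y_0(\Sigma^u)\ge cQ$.  Since $|Y_0'|\le C$, we have
$Y_0\le C(\Sigma^u-\Sigma^0)$ on $[\Sigma^0,\Sigma^u]$.  It follows that
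$Q\le C(\Sigma^u-\Sigma^0)$ and $P^0\le P^u+C(\Sigma^u-\Sigma^0)$.  Among
functions $0\le\chi\le1$ with integral $D^u$, the indicator of
$[S_p,S_p+D^u]$ minimizes $Q$.  Thus $(D^u)^2\le2Q$.
\end{proof}

\subsection{A perturbation estimate}

Consider two controls $u,v$ whose trajectories agree up to some time, which we
take as the time origin.  Set
\[
\sigma:=\log\frac{S^u}{S^v},\qquad w:=\log\frac{I^u}{I^v},\qquad
E:=\beta(S^u,I^u)I^u-\beta(S^v,I^v)I^v,
\]
and let $\bar S:=\max\{S^u,S^v\}$, $\bar I:=\max\{I^u,I^v\}$ and
$\sigma_*(t):=\max_{[0,t]}|\sigma|$.

\begin{lem}\label{lem:perturb}
We have $\dot\sigma=\nu(v-u)-E$ a.e., and
\[
|w(t)|\le C\sigma_*(t)\int_0^t\bar S\,\de s,\qquad
|E(t)|\le C\bar I(t)\,\sigma_*(t)\Bigl(1+\int_0^t\bar S\,\de s\Bigr).
\]
\end{lem}

\begin{proof}
The identity follows from \eqref{eq:SIR}.  Since
$|S^u-S^v|\le\bar S|\sigma|$ and $|I^u-I^v|\le\bar I|w|$, (H1) gives
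\[
|\dot w|\le C\bar S|\sigma|+C\bar I|w|,\qquad
|E|\le C\bar I(|\sigma|+|w|).
\]
Apply Gronwall's inequality to the first estimate, using
$\int_0^\infty\bar I\,\de t\le C$, and substitute in the second.
\end{proof}

\section{The transition from delayed to immediate vaccination}
\label{sec:transition}

Throughout this section $I_0$ is small and $a\ge\ua$.  In particular
$1/\nu\le\ell/K_0$.  We write $\delta:=1-K_0/\ua$, so that
$0<\delta<\theta_0$.

\subsection{Immediate full vaccination}

\begin{lem}\label{lem:immediate}
We have
\begin{equation}\label{eq:P1}
P^1\asymp I_0^{\,1-K_0/a},\qquad
\int_0^\infty I^1\,\de t\le C\sqrt\ell\,I_0^{\delta}.
\end{equation}
There is a constant $\nu_0>0$ such that, if $\nu\le\nu_0$, then also
\begin{equation}\label{eq:T1}
\nu T^1=\cT_1(d)+O(\nu),\qquad J^1\asymp\nu^{-1/2}P^1 .
\end{equation}
\end{lem}

\begin{proof}
Put $\tilde S(t):=S_0e^{-\nu t}$, $t_c:=\nu^{-1}\log(S_0/S_c)$, and
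\[
\tilde I(t):=I_0\exp\int_0^tr(\tilde S)\,\de s
=I_0^{\,1-K_0/a}\exp\bigl(-K(\tilde S(t))/\nu\bigr).
\]
Since $r'\asymp1$,
\begin{equation}\label{eq:Kshape}
K(\tilde S(t))/\nu\asymp\min\{\nu(t-t_c)^2,\ |t-t_c|\},\qquad t\ge0 .
\end{equation}
As $S^1\le\tilde S$, \eqref{eq:log} gives $I^1\le C\tilde I$.  Therefore
\begin{equation}\label{eq:intI1}
\int_0^\infty I^1\,\de t\le C(1+\nu^{-1/2})\,I_0^{\,1-K_0/a}
\le C\sqrt\ell\,I_0^\delta .
\end{equation}
Now $S^1(t)=\tilde S(t)\exp(-\int_0^t\beta I^1)$, so
\[
\int_0^\infty|r(\tilde S)-r(S^1)|\,\de t
\le\frac C\nu\int_0^\infty I^1\,\de t\le C\ell^{3/2}I_0^\delta\le C .
\]
By \eqref{eq:log} again, $I^1\asymp\tilde I$ on $[0,\infty)$.  This proves
\eqref{eq:P1}.

Evaluating $I^1\asymp\tilde I$ at the peak time $t_p$ and at $T^1>t_p$ gives
\[
K(\tilde S(t_p))=O(\nu),\qquad K(\tilde S(T^1))=K_0+d+O(\nu).
\]
The function $K(\tilde S(\cdot))$ decreases on $[0,t_c]$, so $T^1>t_c$ for
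small $\nu$.  Hence $\nu(T^1-t_c)=\Lambda(K_0+d+O(\nu))$.  Since $\Lambda$ is
Lipschitz on $[K_0/2,\infty)$, the formula for $T^1$ follows.  For small $\nu$
it shows that $[t_c,t_c+\nu^{-1/2}]\subset[0,T^1]$.  On this interval
$S^1\asymp1$, and $I^1\asymp P^1$ by \eqref{eq:Kshape}.  This gives the lower
bound on $J^1$.  The upper bound follows from \eqref{eq:intI1}.
\end{proof}

\subsection{A lower bound on the peak of every competitor}

The next proposition excludes a gain of time through an outbreak of
intermediate size.  A competitor must compensate for withheld vaccination by
additional infection.  Starting from a polynomially small prevalence, this
requires a large amount of withheld vaccination, and hence a large outbreak.

\begin{prop}\label{prop:gap}
Under Assumption~\ref{ass:main}, there are constants $p_0>0$ and
$\oa<\infty$ with the following property.  If $I_0$ is small, $a\ge\ua$, and
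$u$ is a competitor, then $P^u\ge p_0$ and $a\le\oa$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:compare}(ii) we may assume $u=\hat u$.  Let
\[
\omega:=\nu\int_0^{t_p}(1-u)\,\de t>0,
\]
and use the notation of Lemma~\ref{lem:perturb} with $v\equiv1$.

\emph{Compensation by infection.}
Integrating the equation for $\log S$ gives
\[
\nu T^u=\log\frac{S_0}{S^u(T^u)}+\omega-\int_0^{T^u}\beta I^u\,\de t,\qquad
\nu T^1=\log\frac{S_0}{S^1(T^1)}-\int_0^{T^1}\beta I^1\,\de t .
\]
We have $T^u\le T^1$, and $S^u(T^u)\le S^1(T^1)$ by
Lemma~\ref{lem:compare}(i).  Subtracting and using Lemma~\ref{lem:peak}(ii),
we find
\begin{equation}\label{eq:compensate}
\omega\le\int_0^{T^u}E\,\de t\le C\sqrt{P^u}.
\end{equation}
In particular $\omega\le C$, so
$\bar S(t)\le e^{\omega-\nu t}\le Ce^{-\nu t}$ and
$\int_0^\infty\bar S\,\de t\le C/\nu\le C\ell$.

\emph{A lower bound on $\omega$.}
By Lemma~\ref{lem:perturb} there is a constant $C_1$ such that
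\[
|w|\le C_1\ell\,\sigma_*,\qquad |E|\le C_1\ell\,\bar I\sigma_*,\qquad
\sigma_*(t)\le\omega+\int_0^t|E|\,\de s .
\]
As long as $C_1\ell\int_0^t\bar I\,\de s\le1/3$, these inequalities give
$\sigma_*(t)\le3\omega/2$ and $\int_0^t|E|\,\de s\le\omega/2$.  By
\eqref{eq:compensate}, this cannot hold at $t=T^u$.  Hence there is
$t_1<T^u$ with $C_1\ell\int_0^{t_1}\bar I\,\de t=1/3$.  On $[0,t_1]$ we have
$\bar I\le e^{|w|}I^1\le e^{2C_1\ell\omega}I^1$, so \eqref{eq:P1} yields
\[
\frac1{3C_1\ell}\le C\sqrt\ell\,\exp\bigl((2C_1\omega-\delta)\ell\bigr).
\]
For large $\ell$ this forces $\omega\ge\delta/(4C_1)$.

\emph{Conclusion.}
Now \eqref{eq:compensate} gives $P^u\ge p_0$ for a constant $p_0>0$.  Moreover,
\[
\ell+\log p_0\le\log\frac{P^u}{I_0}\le\int_0^\infty\beta S^u\,\de t\le\frac C\nu ,
\]
which bounds $a=\nu\ell$ when $\ell$ is large.
\end{proof}

\begin{rem}
Suppose that prevalence is required to stay at or below a cap, as in models of
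limited hospital capacity.  For small $I_0$ and $a\ge\ua$,
Proposition~\ref{prop:gap} shows that immediate full vaccination is the unique
fastest policy for every cap in $[P^1,p_0)$.  Raising the cap from
$P^1=O(I_0^\delta)$ to any level below $p_0$ saves no time at all.
\end{rem}

\subsection{The duration of a large outbreak}

From now on we take $p_0\le\Pf/2$ and $\oa\ge a_*(\infty)$.  If
$\ua\le a\le\oa$, then $\nu\asymp1/\ell$, so \eqref{eq:T1} applies.  Let
$u_p$ be the control that equals $0$ until the peak and $1$ afterwards.  Its
peak is $P^0$, which is at least $p_0$ by Lemma~\ref{lem:doses}.

\begin{lem}\label{lem:large}
Let $\ua\le a\le\oa$.  If $u=\hat u$ and $P^u\ge p_0$, then
\begin{align}
\nu T^u&\ge\cT_0(a,d)+c(\Sigma^u-\Sigma^0)-C\nu,\label{eq:Tlower}\\
J^u&=S_0-\Sigma^u-D^u+O(\nu).\label{eq:Jlarge}
\end{align}
Moreover, $\nu T^{u_p}=\cT_0(a,d)+O(\nu)$.
\end{lem}

\begin{proof}
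\emph{Before the peak.}
By \eqref{eq:log} and $p_0\le P^u\le1$,
\[
r_0t_p=\ell+\int_0^{t_p}(r_0-r(S))\,\de t+O(1).
\]
Thus $\nu t_p\ge a/r_0-C\nu$.  For $u=u_p$, Lemma~\ref{lem:peak}(i) gives
$-\de I/\de S\ge c(S-S_p)$ before the peak, and
$S_0-S_p\ge c\rho(S_0,I_0)\ge c$.  Hence
\[
I\ge c\bigl[(S_0-S_p)^2-(S-S_p)^2\bigr]\ge c(S_0-S).
\]
The integral of $r_0-r(S)$ is then bounded by Lemma~\ref{lem:peak}(ii), so
$\nu t_p=a/r_0+O(\nu)$ for $u_p$.

\emph{After the peak.}
Move the time origin to $t_p$ and apply Lemma~\ref{lem:perturb} with
$v=\check u$.  For $t>0$ we have $u=1$ and $v=0$, and $\bar I\le Ce^{-ct}$ by
Lemma~\ref{lem:peak}(iii).  Therefore
\[
|E(t)|\le C(1+t)e^{-ct}\sigma_*(t),\qquad
\sigma_*(t)\le\nu t+\int_0^t|E|\,\de s .
\]
Gronwall's inequality gives
\begin{equation}\label{eq:after}
\sigma_*(t)\le C\nu t,\qquad \int_0^\infty|E|\,\de t\le C\nu .
\end{equation}
Thus $S^u(t)=S^v(t)e^{-\nu t+O(\nu)}$.  Since
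$S^v(t)=\Sigma^u+O(e^{-ct})$, we obtain
\[
|S^u(t)-\Sigma^ue^{-\nu t}|\le C(\nu e^{-\nu t}+e^{-ct}),
\]
and the right side has bounded integral over $[0,\infty)$.

Let $\zeta/\nu$ be the time from the peak to eradication.  Since
$\nu\log(1/\varepsilon)=a+d$, \eqref{eq:log} now gives
\[
a+d=-\int_0^\zeta r(\Sigma^ue^{-x})\,\de x+O(\nu).
\]
As $-r\le g$, this implies $\zeta\ge c$.  Consequently
\[
q:=\int_0^\zeta\bigl[r(\Sigma^ue^{-x})-r(\Sigma^0e^{-x})\bigr]\de x
\ge c(\Sigma^u-\Sigma^0),
\]
and $q=0$ for $u_p$.  Replacing $\Sigma^0$ by $S_\infty$ changes
$\int_0^\zeta r(\Sigma^0e^{-x})\,\de x$ by $O(I_0)=O(\nu)$.  Hence
\[
K(S_\infty e^{-\zeta})=K_\infty+a+d+q+O(\nu).
\]
The image of the left side under $\Lambda$ is $\Lambda(K_\infty)+\zeta$, and
$1/g\le\Lambda'\le C$ on $[K_\infty,\infty)$.  Therefore
\[
\zeta\ge\Lambda(K_\infty+a+d)-\Lambda(K_\infty)+q/g-C\nu,
\]
with equality up to $O(\nu)$ when $q=0$.  Adding $\nu t_p$ proves both
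statements about the eradication time.

\emph{Incidence.}
The incidence before the peak is $S_0-S_p-D^u$.  After the peak, the total
incidence under $v$ is $S_p-\Sigma^u$.  The incidence rates under $u$ and $v$
differ by at most $|E|+C\bar I\sigma_*$, whose integral is $O(\nu)$ by
\eqref{eq:after}.  The incidence after eradication is
$O(e^{-c\zeta/\nu})=O(\nu)$.  This proves \eqref{eq:Jlarge}.
\end{proof}

\subsection{Location of the transition}

\begin{thm}\label{thm:transition}
Under Assumption~\ref{ass:main}, there is a constant $M$ such that the
following hold for all small $I_0$, all $\varepsilon\in(0,I_0)$ and all
$\nu>0$, with $\ell,a,d$ as in \eqref{eq:scaled}.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item If $a\ge a_*(d)+M/\ell$, then every optimal control equals $1$ a.e.\
until eradication.
\item If $\ua\le a\le a_*(d)-M/\ell$, then $u\equiv1$ is not optimal.  Every
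optimal control $u$ satisfies
\[
P^u=\Pf+O(\ell^{-1}),\qquad J^u=\Jf+O(\ell^{-1/2}),
\]
whereas $P^1\asymp I_0^{\,1-K_0/a}$ and
$J^1\asymp\sqrt\ell\,I_0^{\,1-K_0/a}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Here $a>\ua$.  Suppose that a competitor $u$ exists.
Proposition~\ref{prop:gap} gives $P^u\ge p_0$ and $a\le\oa$.  By
Lemma~\ref{lem:compare}(ii), \eqref{eq:Tlower}, \eqref{eq:T1} and
\eqref{eq:slope},
\[
\nu(T^u-T^1)\ge\nu(T^{\hat u}-T^1)\ge\Delta(a,d)-\frac C\ell
\ge\frac{M/r_0-C}{\ell}.
\]
This is positive for large $M$, a contradiction.

(ii) Here $a\le a_*(\infty)\le\oa$.  For large $M$, Lemma~\ref{lem:large},
\eqref{eq:T1} and \eqref{eq:slope} give
$\nu(T^{u_p}-T^1)\le\Delta(a,d)+C/\ell<0$.  Thus every optimal control $u$ is
a competitor, and $P^u\ge p_0$.  By Lemma~\ref{lem:compare}(ii) we may take
$u=\hat u$.  Since $T^u\le T^{u_p}$, Lemma~\ref{lem:large} yields
$\Sigma^u-\Sigma^0\le C\nu$.  Lemma~\ref{lem:doses} then gives
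$P^u=\Pf+O(\nu)$, $\Sigma^u=S_\infty+O(\nu)$ and $D^u=O(\sqrt\nu)$.  The
estimate for $J^u$ follows from \eqref{eq:Jlarge}, and those for $P^1$ and
$J^1$ from Lemma~\ref{lem:immediate}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:transition} gives a quantitative form, for small $I_0$, of
the abrupt change of policy observed by \citet{Bolzoni2017}.  The change
occurs at a capacity of order $1/\log(1/I_0)$.  At any fixed capacity,
immediate vaccination is therefore optimal once $I_0$ is small enough.  The
Regime~II examples of \citet{PJK2026} are on the critical scale: their ratio
of recovery rate to capacity is about $12$, and $\log(1/I_0)\approx11.5$.
\end{rem}

\section{Sharp bounds on the burden}\label{sec:sharp}

\subsection{Power laws for general rates}

\begin{thm}\label{thm:power}
Let Assumption~\ref{ass:main} hold, and let $\theta_0,\theta_\infty\in(0,1)$
be given by \eqref{eq:theta}.  As $I_0\to0$, the ratios \eqref{eq:Pi} satisfy
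\begin{equation}\label{eq:powerinf}
\sup_{0<\varepsilon<I_0}\Pi_P(I_0,\varepsilon)\asymp I_0^{-\theta_\infty},
\qquad
\sup_{0<\varepsilon<I_0}\Pi_J(I_0,\varepsilon)\asymp
\frac{I_0^{-\theta_\infty}}{\sqrt{\log(1/I_0)}} .
\end{equation}
For each fixed $m>1$, with constants that may also depend on $m$,
\begin{equation}\label{eq:powerzero}
\Pi_P(I_0,I_0/m)\asymp I_0^{-\theta_0},\qquad
\Pi_J(I_0,I_0/m)\asymp\frac{I_0^{-\theta_0}}{\sqrt{\log(1/I_0)}} .
\end{equation}
\end{thm}

\begin{proof}
Let $A:=a_*(\infty)$ for \eqref{eq:powerinf} and $A:=a_*(0)$ for
\eqref{eq:powerzero}, and put $\theta:=1-K_0/A$.  Since $I_0^{1/\ell}=e^{-1}$,
\begin{equation}\label{eq:window}
I_0^{\,1-K_0/a}\asymp I_0^\theta\qquad\text{whenever }a=A+O(1/\ell).
\end{equation}

\emph{Lower bounds.}
Choose $\nu$ so that $a=A-(M+1)/\ell$.  Then $a\ge\ua$ for small $I_0$.  For
\eqref{eq:powerzero} we have $a_*(d)\ge A$.  For \eqref{eq:powerinf}, choose
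$\varepsilon$ so small that $a_*(d)\ge A-1/\ell$.  In both cases
Theorem~\ref{thm:transition}(ii) and \eqref{eq:window} show that every optimal
control satisfies
\begin{equation}\label{eq:extremal}
P^u\asymp1,\qquad J^u\asymp1,\qquad P^1\asymp I_0^\theta,\qquad
J^1\asymp\sqrt\ell\,I_0^\theta .
\end{equation}

\emph{Upper bounds.}
An optimal control that is not a competitor has both ratios equal to one.
Since $P^u,J^u\le1$, it suffices to prove
\begin{equation}\label{eq:needed}
P^1\ge cI_0^\theta,\qquad J^1\ge c\sqrt\ell\,I_0^\theta
\end{equation}
when some optimal control is a competitor.

Suppose first that $a\ge\ua$.  Then $a\le\oa$ by Proposition~\ref{prop:gap},
and $a<a_*(d)+M/\ell$ by Theorem~\ref{thm:transition}(i).  For
\eqref{eq:powerinf} we have $a_*(d)\le A$.  For \eqref{eq:powerzero} we have
$d\le\oa\log m/\ell$, so $a_*(d)\le A+C/\ell$ by Lemma~\ref{lem:critical}.
Thus $a\le A+C/\ell$ in both cases.  As $I_0^{1-K_0/a}$ decreases with $a$,
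\eqref{eq:needed} follows from Lemma~\ref{lem:immediate} and
\eqref{eq:window}.

If $a<\ua$, compare with the larger capacity $\ua/\ell$.
Lemma~\ref{lem:compare}(i) and \eqref{eq:P1} give $P^1\ge cI_0^\delta$.  Since
$J^1\ge P^1-I_0$ and $\delta<\theta<1$, \eqref{eq:needed} holds again.
\end{proof}

\begin{rem}
The case \eqref{eq:powerzero} describes a fixed number of initial cases in a
population of size $N$, with eradication declared below one case.  The worst
peak ratio then has order $N^{\theta_0}$.
\end{rem}

\begin{rem}
The examples \eqref{eq:extremal} save very little time.  They satisfy
$a=a_*(d)+O(1/\ell)$, so \eqref{eq:slope}, \eqref{eq:T1} and
\eqref{eq:Tlower} give $T^1-T^u=O(1)$, while $T^1\ge c\ell$.
\end{rem}

\subsection{Constant rates: a fourth power inequality}

For constant rates the upper bound has a form that requires no smallness
assumption.  Let $R:=\beta S_0/\gamma$ and $h(x):=x-1-\log x$.  For $R>1$, let
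$R_*\in(0,1)$ solve $h(R_*)=h(R)$, and define
\[
\kappa(R):=\frac{(R-1)(R-R_*)}{R\,(R-1-\log R)} .
\]
In this case $K_0=\gamma h(R)$ and $S_\infty=\gamma R_*/\beta$, so
\eqref{eq:ainf} gives
\begin{equation}\label{eq:thetakappa}
\theta_\infty=1-1/\kappa(R).
\end{equation}
For example, $\kappa(2)\approx2.60$ and $\kappa(2.5)\approx2.29$.

\begin{thm}\label{thm:constant}
Let $\beta,\gamma,\nu$ be positive constants, $(S_0,I_0)\in\Omega$ and
$0<\varepsilon<I_0$.  Let $u$ be any control with $T^u\le T^1$.  If $R>1$,
then
\begin{equation}\label{eq:kappa}
\frac{P^u}{I_0}\le\Bigl(\frac{P^1}{I_0}\Bigr)^{\kappa(R)} .
\end{equation}
For every $R>0$,
\begin{equation}\label{eq:four}
\frac{P^u}{I_0}\le\Bigl(\frac{P^1}{I_0}\Bigr)^{4},\qquad
P^u\le I_0^{-3/4}P^1,\qquad
J^u\le4I_0^{-3/4}(I_0+J^1).
\end{equation}
The exponent $\kappa(R)$ cannot be lowered for any $R>1$, and the exponents
$4$ and $3/4$ cannot be lowered uniformly in $R$.  This remains so if $u$ is
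required to be optimal and a constant factor is allowed.
\end{thm}

\begin{proof}
Let $R>1$.  Then $\rho(S_0,I_0)>0$, so Lemma~\ref{lem:compare} applies and we
may assume $u=\hat u$.  Put $x:=\beta S/\gamma$, $y:=\beta I/\gamma$ and
$\mu:=\nu/\gamma$, and measure time in units of $1/\gamma$.  Then
\[
\dot x=-x(y+\mu u),\qquad \dot y=(x-1)y,\qquad (x,y)(0)=(R,y_0).
\]
Let $y_u\ge y_1>y_0$ be the peaks of $y$ under $u$ and under $1$, and write
$L_u:=\log(y_u/y_0)$ and $L_1:=\log(y_1/y_0)$.  We must show
$L_u\le\kappa(R)L_1$.

We have $\frac{\de}{\de t}(h(x)+y)=-\mu u(x-1)$.  Integrating up to the peak
gives $y_u-y_0\le h(R)$.  The same identity shows that
$h(x)+y+\mu\log y$ is constant while $u=1$.  For $H>0$, let
$\xi_-(H)<1<\xi_+(H)$ be the two roots of $h=H$.  After the peak,
\begin{equation}\label{eq:branch}
x=\xi_-\bigl(y_u-y+\mu\log(y_u/y)\bigr),
\end{equation}
and the same formula with $y_1$ holds for $u\equiv1$.  Since $\xi_-$ is
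decreasing, $x^u\le x^1$ at equal levels of $y$ on the descending branches.

\emph{Comparison with a return time.}
Let $t_r^u$ and $t_r^1$ be the positive times at which the two trajectories
return to the level $y_0$.  The conservation law gives $x^1(t_r^1)=R_*$.
Consider
\[
U:=x+\mu(t+\log y),\qquad \dot U=\mu(1-u)x-xy .
\]
At the respective eradication times, the values of $y$ agree, $x^u\le x^1$,
and $T^u\le T^1$.  Hence $U^u(T^u)\le U^1(T^1)$.  On the descending branches
$\de U/\de y=x/(1-x)$, which increases with $x$.  Integrating from the
threshold up to $y_0$, we obtain
\[
U^u(t_r^u)\le U^1(t_r^1)=R_*+\mu(t_r^1+\log y_0).
\]
By \eqref{eq:branch}, $x^u\le\xi_-(y_u-y)$.  Since
$\xi_-'=-\xi_-/(1-\xi_-)$,
\[
U^u(t_p)-U^u(t_r^u)=\int_{y_0}^{y_u}\frac{x^u}{1-x^u}\,\de y
\le\int_0^{h(R)}\frac{\xi_-(H)}{1-\xi_-(H)}\,\de H=1-R_* .
\]
As $U^u(t_p)=1+\mu(t_p+\log y_u)$, the last two displays give
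$t_p+L_u\le t_r^1$.  Also $L_u\le(R-1)t_p$, because $x\le R$.  Therefore
\begin{equation}\label{eq:Lu}
L_u\le\frac{R-1}{R}\,t_r^1 .
\end{equation}

\emph{A bound on the return time.}
Under $u\equiv1$, at the level $y=y_0e^L$ we have
\[
h(x)=H(L):=y_1-y_0e^L+\mu(L_1-L).
\]
This function is concave, with $H(0)=h(R)$ and $H(L_1)=0$.  Thus
$H(L)\ge h(R)(1-L/L_1)$ on $[0,L_1]$.  The function
$\Psi:=1/(\xi_+-1)+1/(1-\xi_-)$ is decreasing, and it is the derivative of
$\log(\xi_+/\xi_-)$.  Since $\dot L=x-1$,
\[
t_r^1=\int_0^{L_1}\Psi(H(L))\,\de L
\le\frac{L_1}{h(R)}\int_0^{h(R)}\Psi(H)\,\de H
=\frac{L_1}{h(R)}\log\frac R{R_*}.
\]
Together with $\log(R/R_*)=R-R_*$ and \eqref{eq:Lu}, this proves
\eqref{eq:kappa}.

\emph{Uniform bounds.}
We have $R-R_*<2(R-1)$.  This is clear for $R\ge2$, and for $1<R<2$ it follows
from $h(2-R)>h(R)$.  Also $h(R)=\int_1^R(1-1/x)\,\de x>(R-1)^2/(2R)$.  Hence
$\kappa(R)<4$.  If $R\le1$, then $P^u=P^1=I_0$.  The first inequality in
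\eqref{eq:four} therefore holds for all $R$, and it can be written as
\[
(P^u)^{1/4}\le I_0^{-3/4}P^1 .
\]
The second follows from $P^u\le1$.  For the third, split the incidence as in
Lemma~\ref{lem:peak}(ii), according to whether
$|S-\gamma/\beta|\le\sqrt{P^u}$.  Since
$\beta SI\le|\dot I|/|S-\gamma/\beta|$, this gives
$J^u\le4\sqrt{P^u}\le4(P^u)^{1/4}$.  Now use $P^1\le I_0+J^1$.

\emph{Sharpness.}
By \eqref{eq:thetakappa}, the examples \eqref{eq:extremal} with
$\theta=\theta_\infty$ have $P^u/I_0\asymp I_0^{-1}$ and
$P^1/I_0\asymp I_0^{-1/\kappa(R)}$.  Thus $\kappa(R)$ cannot be lowered.  As
$R\downarrow1$, we have $h(R)\sim(R-1)^2/2$ and $R-R_*\sim2(R-1)$.  Hence
$\kappa(R)\to4$ and $\theta_\infty\to3/4$, and the same examples prove the
remaining assertions.
\end{proof}

\subsection{State-dependent rates: exponents close to one}

The bound $P^u/P^1\le1/I_0$ holds trivially.  We show that its exponent cannot
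be lowered uniformly over the class considered by \citet{PJK2026}.  Their
three test families have $\gamma=\gamma_0+\gamma_1I$ and, after renaming the
parameters,
\begin{equation}\label{eq:families}
\text{(A)}\ \ \beta=\beta_0\frac{1+kI}{1+bS},\qquad
\text{(B)}\ \ \beta=\beta_0e^{kI-bS},\qquad
\text{(C)}\ \ \beta=\beta_0(1+kI)(1-bS).
\end{equation}
In (C) both powers are equal to one, as in their computations.  We take
$\beta_0,\gamma_0>0$ and $\gamma_1,k,b\ge0$, with $b<1$ in (B) and $b<1/2$ in
(C).  Then (H1), (H2) and $\partial_I\beta\ge0$ hold.

\begin{lem}\label{lem:overshoot}
Consider rates satisfying Assumption~\ref{ass:main} and depending on a
parameter $k\ge0$.  Suppose that $S_0$, $\beta(\cdot,0)$ and
$\gamma=\gamma_0+\gamma_1I$ do not depend on $k$, and that
$\beta(S,I)\ge(1+kI)\beta(S,0)$.  Then $S_\infty\to0$ as $k\to\infty$.
\end{lem}

\begin{proof}
Fix $s\in(0,S_0)$.  By (H3) there is $\eta\in(0,1)$ with
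$\gamma_0/(\beta(S_0,0)S_0)<1-\eta$.  For large $k$, on the segment
$I=\eta(S_0-S)$, $s\le S\le S_0$, we have
\[
\frac{\gamma}{\beta S}\le\frac{\gamma_0+\gamma_1I}{(1+kI)\beta(S,0)S}<1-\eta .
\]
Indeed, by continuity this holds for all $k\ge0$ on a fixed neighbourhood of
$S_0$, and $I$ is bounded away from zero on the rest of the segment.  Thus
$F<-\eta$ on the segment.  Followed to the left from $S_0$, the graph of $Y$
moves above the segment and cannot meet it again.  Hence $S_\infty<s$.
\end{proof}

\begin{thm}\label{thm:examples}
Fix $S_0\in(0,1)$ and $\vartheta<1$.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item In each family \eqref{eq:families}, with any fixed admissible
$\beta_0,b,\gamma_1$, there are $\gamma_0$ and $k$ such that
Assumption~\ref{ass:main} holds and $\theta_\infty>\vartheta$.
\item For every $R>1$ there are smooth rates satisfying
Assumption~\ref{ass:main}, with $\gamma\equiv1$, $\partial_I\beta\ge0$ and
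$\beta(S_0,0)S_0=R$, such that $\theta_0>\vartheta$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The function $f(S):=\beta(S,0)S$ is strictly increasing and does not
depend on $k$ or $\gamma_0$.  Take $\gamma_0<f(S_0)$, so that (H3) holds.
Here $r+g=f$.  From \eqref{eq:ainf} and $K_0\le r_0\log(S_0/S_c)$ we obtain
\[
\frac{a_*(\infty)}{K_0}\ge
\frac1{f(S_0)\log(S_0/S_c)}\int_{S_\infty}^{S_0}\beta(S,0)\,\de S .
\]
Let $\gamma_0\uparrow f(S_0)$, so that $S_c\to S_0$.  For each $\gamma_0$, use
Lemma~\ref{lem:overshoot} to choose $k$ with $S_\infty\le S_0/2$.  The right
side then tends to infinity, and $\theta_\infty\to1$.

(ii) Write $x=S/S_0$.  For an integer $n\ge2$, take $\gamma\equiv1$ and
\[
\beta(S,I)=\frac{1+kI}{S_0}\Bigl(\frac{n+1}{1+nx}+(R-1)x^{n-1}\Bigr).
\]
These rates satisfy Assumption~\ref{ass:main}, and
\[
r=(R-1)x^n-\frac{1-x}{1+nx},\qquad r_0=R-1,\qquad r(0)=-1 .
\]
Thus $K_0\le(R-1)/n$.  For every fixed $j>0$ we have
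$r(S_0e^{-j/n})\to(R-1)e^{-j}>0$ as $n\to\infty$, so
$n\log(S_0/S_c)\to\infty$.  For each $n$, use Lemma~\ref{lem:overshoot} to
choose $k$ with $r(S_\infty)\le-1/2$.  Then $\Lambda'\le2$ on
$[K_\infty,\infty)$, and
\[
\log\frac{S_0}{S_c}\le\cT_1(0)=\cT_0(a_*(0),0)
\le\Bigl(\frac1{R-1}+2\Bigr)a_*(0).
\]
Hence $a_*(0)/K_0\to\infty$, and $\theta_0\to1$.
\end{proof}

\begin{rem}
The examples in Theorem~\ref{thm:examples} satisfy all the hypotheses of
\citet{PJK2026}.  Combined with Theorem~\ref{thm:power}, they show that these
hypotheses imply no bound $P^u\le CI_0^{-\vartheta}P^1$, uniform in the
capacity, with a universal $\vartheta<1$.  This is so even if $C$ may depend on
the rates and $S_0$, and even if the reproduction ratio and $I_0/\varepsilon$
are prescribed.
\end{rem}

\section{Conclusion}

The increases in burden computed by \citet{PJK2026} are instances of a general
effect.  Under Assumption~\ref{ass:main}, the worst case over vaccination
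capacities grows like a power of $1/I_0$, with an additional factor
$1/\sqrt{\log(1/I_0)}$ for incidence.  The exponent is determined by the growth
rate on the disease free axis and the final size of the unvaccinated outbreak.
The worst order is attained just below the capacity at which delay ceases to
be optimal.  There a time-optimal policy saves a bounded amount of time and
prevents a vanishing fraction of the infections.  The supremum of
$\theta_\infty$ is $3/4$ for constant rates and $1$ for rates that depend on
state.

Theorem~\ref{thm:power} determines the two ratios up to constant factors.  We
have not identified these constants, so the theorem does not predict the
ratios at a given $I_0$.  The proofs also use the single peak property that
follows from $G>0$, and they do not cover models with several epidemic waves.

\end{document}
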